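\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Node}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Us}{\mathsf{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Strong Gaussian approximation of causal survival forests\\
down to the sharp subsampling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal survival forests estimate heterogeneous treatment effects from right-censored data. They
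are known to be asymptotically normal at a fixed covariate value when the subsamples are large
enough. We prove that the entire standardized error process can be coupled to a Gaussian process
in the supremum norm, for every honest splitting rule and in every fixed dimension. This gives
asymptotically exact confidence bands over the whole covariate space. For balanced random-split
trees we also lower the required subsample exponent to its critical value, below which even
pointwise normality can fail. The main tool is a Gaussian coupling for sums over axis-aligned
boxes whose error is polylogarithmic in the sample size.
\end{abstract}

\section{Introduction}

Random forests are among the few flexible estimators of heterogeneous treatment effects that
come with a distribution theory \citep{WA,ATW}. In medical studies the outcome is often a
right-censored survival time, and \citet{CSF} introduced causal survival forests for this case.
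Their target is
\[
\tau(x)=\E[\,y(T(1))-y(T(0))\mid X=x\,],\qquad x\in\XX=[0,1]^p,
\]
where $T(0),T(1)$ are potential survival times and $y$ is a known transformation. Their main
result, Theorem~3, states that $\{\hat\tau(x)-\tau(x)\}/\sigma_n(x)$ is asymptotically standard
normal at each fixed $x$. The trees use subsamples of size $\ell=n^\gamma$, and $\sigma_n(x)$
equals $\sqrt{\ell/n}$ up to logarithms. The theorem requires a product $r_n$ of nuisance errors
to be smaller than $\sigma_n(x)$, and $\gamma$ to exceed a threshold $\kappa$.

This leaves two questions. A pointwise limit does not justify searching the fitted function for
patients who benefit, so one would like to know the distribution of the whole function. Also,
$\kappa$ caps the rate of convergence, so one would like to know whether it is the right
threshold. We answer both.

First, Theorem~\ref{th:main} constructs a centered Gaussian process $\G_n$ with unit variances
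such that
\begin{equation}\label{eq:intro}
\sup_{x\in\XX}\left|\frac{\hat\tau(x)-\tau(x)}{\sigma_n(x)}-\G_n(x)\right|
=\widetilde O_p\left(\sqrt{\frac{\ell}{n}}+\sqrt{\frac n\ell}\,(D_n+r_n)\right).
\end{equation}
Here $D_n$ bounds the mean leaf diameter, and $\widetilde O_p$ hides powers of $\log n$. A leaf
covers about $n/\ell$ observations of the full sample, so the first term has the Berry--Esseen
order for a single leaf average. Uniformity costs only logarithms in the nuisance condition, and
the nuisance functions need not be smooth in $x$.

Second, Theorem~\ref{th:sharp} finds the critical subsample exponent $\kappa^*$ for the class of
trees considered by \citet{CSF}. It is strictly smaller than $\kappa$. Above $\kappa^*$ the bias
term in \eqref{eq:intro} vanishes for every rule in the class. Below $\kappa^*$, when $p\ge2$,
some rule in the class violates the pointwise limit theorem under every normalization.

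Section~\ref{sec:csf} defines the estimator. Section~\ref{sec:theory} states the results and
derives uniform confidence bands. All proofs are in the Appendix.

\subsection{Related work}

The threshold $\kappa$ comes from the bias bound of \citet{WA}. Pointwise limit theorems in the
same framework have been proved for other orthogonal scores by \citet{ORF}, \citet{DRRF} and
\citet{Qiu}. For censored outcomes, \citet{Sandqvist} obtains pointwise inference with linear
smoothers, and \citet{Ghosal} with subsampled neural networks. Faster rates are available for
particular splitting rules or under structural assumptions \citep{SZ,CKU,Xu}. \citet{Klusowski}
found the sharp bias exponent of centered forests, and our exponent reduces to his when the cuts
are exactly balanced and the coordinates equally likely.

The closest work on simultaneous inference is \citet{RS}. They treat subsampled forests with
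orthogonal scores at a finite set of query points, which may be very large. They linearize the
U-statistic and then approximate probabilities of rectangles. We use the same first step, but
cover the continuum and couple the process itself. \citet{NRT} give bands for centered purely
random forests, whose partitions ignore the data. To our knowledge, \eqref{eq:intro} is the first
strong approximation in the covariate for forests with outcome-dependent splits.

The difficulty is that leaves are boxes of uncontrolled shape, and $n/\ell$ is a small power of
$n$. Sums over all boxes must therefore be coupled with an error below every power of $n$. For
the uniform empirical process this is classical when $p=1$ \citep{KMT} or $p=2$ \citep{Tusnady}.
For $p\ge3$, the couplings over boxes that we know of lose a power of $n$
\citep{Rio94,DMR,CY}. Corollary~\ref{co:box} has a polylogarithmic error for every $p$. Its proof
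builds on the Lindeberg scheme and eigenvalue ordering of \citet{Zhai}, who bounds Euclidean
transport cost, and on the use of Hermite expansions and hypercontractivity in \citet{Bonis}.
The dyadic factorization of boxes is familiar from discrepancy theory \citep{MNT}.

\section{Causal survival forests}\label{sec:csf}

We observe $n$ independent copies $O_i$ of $O=(X,W,U,\Delta)$. Here $W\in\{0,1\}$ is the
treatment, $C$ is the censoring time, $U=T\wedge C$ and $\Delta=1\{T\le C\}$. Put
$e(x)=\PP(W=1\mid X=x)$, $m(x)=\E[y(T)\mid X=x]$ and $S^C_w(t|x)=\PP(C\ge t\mid X=x,W=w)$.
The first assumption collects Assumptions 1--6 of \citet{CSF}.

\begin{assu}\emph{(Identification)}\label{as:id}
We have $T=T(W)$, $\{T(0),T(1)\}\perp W\mid X$ and $T\perp C\mid X,W$. The function $e$ is bounded
away from $0$ and $1$. For some $h<\infty$ and $\eta_C>0$, we have $y(t)=y(h)$ for $t\ge h$, and
$S^C_w(h|x)\ge\eta_C$.
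\end{assu}

\begin{assu}\emph{(Boundedness)}\label{as:bd}
The function $y$ has bounded variation. On $[0,h]$ we have
$S_w^C(t|x)=\exp\{-\int_0^t\lambda^C_w(s|x)\,ds\}$ for a bounded hazard $\lambda^C_w$.
\end{assu}

The condition on $y$ covers restricted means, $y(t)=t\wedge h$, and survival probabilities,
$y(t)=1\{t\ge h\}$.

\subsection{Doubly robust scores}

Let $\tilde U=U\wedge h$, $\Delta^h=1\{T\wedge h\le C\}$ and $H_w=1/S^C_w$, so that the time
derivative of $H_w$ is $H_w'=\lambda^C_w/S^C_w$. Let
$Q_w(t|x)=\E[y(T)\mid X=x,W=w,T\wedge h>t]$, with value $y(h)$ if the conditioning event is null.
Define
\begin{gather*}
Y=H_W(\tilde U|X)\big\{\Delta^hy(U)+(1-\Delta^h)Q_W(\tilde U|X)\big\}
-\int_0^{\tilde U}Q_W(t|X)H_W'(t|X)\,dt,\\
A=\{W-e(X)\}\{Y-m(X)\},\qquad B=\{W-e(X)\}^2,\qquad \eps=A-\tau(X)B.
\end{gather*}
Hats denote the same quantities with estimated nuisance functions, where $\hat\lambda^C_w$ is the
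hazard of $\hat S^C_w$. Since $\hat H(t)-\int_0^t\hat H'=1$, the doubly robust score of
\citet{CSF} at the parameter value $\theta$ equals $\hat A-\theta\hat B$. We use the rates in their
Assumption~8. Below, $\|\cdot\|_\infty$ is the supremum over $x$ and $w$.

\begin{assu}\emph{(Nuisance rates)}\label{as:nu}
The estimates are cross-fitted over a fixed number of folds. The errors of $\hat e$, $\hat m$,
$\hat S^C$, $\hat Q$ and $\hat H'$ tend to zero in probability, uniformly in their arguments.
Uniformly in $t\le h$,
\begin{gather*}
\E\|\hat e-e\|_\infty^2=O(b_n^2),\qquad \E\|\hat H'(t)-H'(t)\|_\infty^2=O(d_n^2),\\
\E\|\hat m-m\|_\infty^2+\E\|\hat S^C(t)-S^C(t)\|_\infty^2+\E\|\hat Q(t)-Q(t)\|_\infty^2=O(c_n^2).
\end{gather*}
We write $r_n=\max\{(c_n+d_n)c_n,\ b_nc_n,\ b_n^2\}$.
\end{assu}

The next proposition is the usual double robustness calculation; compare \citet{RvdL} and
\citet[Theorem 2.1]{Sandqvist}.

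\begin{prop}\label{pr:score}
Under Assumptions~\ref{as:id}--\ref{as:nu}, $A$ and $B$ are bounded and $\E[\eps\mid X]=0$. Let
$\zeta$ be $\hat A-A$, $\hat B-B$, or the square of either, evaluated at an observation in a given
fold. On an event that depends only on the other folds and has probability tending to one,
$\zeta$ is bounded by a constant. With expectations conditional on the other folds,
\[
\sup_x\big\{|\E[\zeta\mid X=x]|+\E[\zeta^2\mid X=x]\big\}=O_p(r_n).
\]
\end{prop}

\subsection{Forest weights}

Let $\ell$ be even, with $\ell\asymp n^\gamma$ and $0<\gamma<1$. Each tree draws an ordered
subsample of size $\ell$ without replacement. The first half $J$ is the splitting sample, and the
second half $I$ is the estimation sample.

\begin{assu}\emph{(Honest trees)}\label{as:tree}
A tree partitions $\XX$ by recursive cuts of the form $\{u_j<t\}$, $\{u_j\ge t\}$. It is a
measurable function of $(O_i)_{i\in J}$ and an independent random seed. Each leaf contains between
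$1$ and $k$ points of $J$, where $k$ is fixed.
\end{assu}

Let $\Node(x)$ be the leaf containing $x$. As in \citet{WA}, we study the limit of infinitely many
trees. Write $\E_*$ and $\PP_*$ for averages over the subsample and the seed. With $0/0=0$, the
weights and the solution of the weighted score equation are
\[
\alpha_i(x)=\E_*\left[\frac{1\{i\in I,\ X_i\in\Node(x)\}}{\#\{i'\in I:X_{i'}\in\Node(x)\}}\right],
\qquad
\hat\tau(x)=\frac{\sum_i\alpha_i(x)\hat A_i}{\hat V(x)},\qquad
\hat V(x)=\sum_i\alpha_i(x)\hat B_i .
\]

\begin{rema}
Honesty is also a hypothesis of \citet{CSF}, whose proof applies the theory of \citet{WA} to the
weights. Any splitting criterion is allowed, including their $\widetilde\Delta$-criterion. The
nuisance estimates inside the criterion need no accuracy. They may be fitted on $J$, or on an
auxiliary sample on which we then condition. If they are fitted on the rest of the main sample,
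the cuts depend on outcomes in $I$ and the trees are no longer honest. We make no claim in that
case. The final estimating equation uses ordinary cross-fitting on all $n$ observations.
\end{rema}

\section{Asymptotics and inference}\label{sec:theory}

Throughout, $p$ is fixed, $L=\log n$ and $P(R)=\PP(X\in R)$. A box is a product of intervals in
$\XX$. The symbol $\lesssim$ denotes an inequality that holds for large $n$, up to a constant that
does not depend on $n$, $x$ or the splitting rule.

\begin{assu}\emph{(Regularity)}\label{as:reg}
The density $f$ of $X$ is bounded away from zero and infinity on $\XX$, the function $\tau$ is
Lipschitz, and $\inf_x\E[\eps^2\mid X=x]>0$.
\end{assu}

Compared with \citet{CSF}, we state Assumption~\ref{as:bd} and the lower bound on the variance
explicitly, and we drop the Lipschitz conditions on $e$, $m$, $Q$, $\lambda^C$ and $S^C$.

The first step is to remove the estimated nuisance functions. The weights depend on every fold,
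so they cannot be held fixed in a cross-fitting argument. We instead bound sums over all small
boxes at once, an idea used for trees by \citet{WW}.

\begin{lemm}\label{le:plug}
Under Assumptions~\ref{as:id}--\ref{as:reg}, each $\zeta$ in Proposition~\ref{pr:score} satisfies
\[
\sup_x\Big|\sum_i\alpha_i(x)\zeta_i\Big|=O_p\{L(r_n+\ell/n)\}.
\]
\end{lemm}

The second step is a coupling whose error depends neither on the dimension nor on the covariance
matrix. We write $|\cdot|$ for the Euclidean norm.

\begin{prop}\label{pr:couple}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $\mathbb R^d$ with $|\xi_i|\le1$, and let
$\UU$ be a nonempty finite subset of the unit ball. The sum $S=\sum_i\xi_i$ can be coupled with a
centered Gaussian vector $G$ of the same covariance so that, for a universal constant $C_0$,
\[
\E\max_{u\in\UU}|u\cdot(S-G)|\le C_0\log(2\,\#\UU)\,\{\log(2n)\}^{3/2}.
\]
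\end{prop}

\begin{coro}\label{co:box}
Let $(X_i,\eps_i)$ be any i.i.d.\ pairs such that $\eps$ is bounded and $X$ has a bounded density on
$\XX$. Let $\WW$ be the centered Gaussian process indexed by boxes $R$ that has the covariance of
$\eps1_R(X)$ and is continuous in the corners of $R$. For each $n$ there is a coupling with
\[
\sup_R\Big|\sum_{i=1}^n\big\{\eps_i1_R(X_i)-\E[\eps1_R(X)]\big\}-\sqrt n\,\WW(R)\Big|
=O_p(L^{p+5/2}).
\]
\end{coro}

To describe the approximating process, let $\mu_x$ be the law of the leaf $\Node(x)$ of one tree,
over both the data and the seed. Define
\begin{equation}\label{eq:K}
\pi(R)=1-\{1-P(R)\}^{\ell/2},\qquad \chi(R)=\frac{\pi(R)}{P(R)}\le\frac\ell2,\qquad
K_x(u)=\int\chi(R)1_R(u)\,\mu_x(dR),
\end{equation}
with $\chi(R)=\ell/2$ if $P(R)=0$. Measuring diameters in the maximum norm, put
\begin{gather*}
V_n(x)=\E[K_x(X)B],\qquad s_n^2(x)=\E[K_x(X)^2\eps^2],\\
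\sigma_n(x)=\frac{s_n(x)}{\sqrt n\,V_n(x)},\qquad D_n=\sup_x\E\diam\Node(x).
\end{gather*}

\begin{theo}\label{th:main}
Under Assumptions~\ref{as:id}--\ref{as:reg},
$L^{2-3p}\,\ell/n\lesssim\sigma_n^2(x)\lesssim L^{2p-2}\,\ell/n$. Suppose also that
\[
\eta_n:=L^{3p+1}\left\{\sqrt{\ell/n}+\sqrt{n/\ell}\,(D_n+r_n)\right\}\longrightarrow0 .
\]
Then, on an extension of the probability space, there are centered Gaussian processes $\G_n$ with
covariance $\E[K_x(X)K_{x'}(X)\eps^2]/\{s_n(x)s_n(x')\}$ such that
\[
\sup_{x\in\XX}\left|\frac{\hat\tau(x)-\tau(x)}{\sigma_n(x)}-\G_n(x)\right|=O_p(\eta_n).
\]
\end{theo}

Each $\G_n(x)$ is standard normal, so evaluation at one point gives the conclusion of Theorem~3 of
\citet{CSF}. The same coupling approximates every functional of the standardized error that is
Lipschitz in the supremum norm. The splitting rule enters the error bound only through $D_n$.

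\subsection{The sharp subsampling threshold}

Fix $0<\nu<1/2$ and $0<\varsigma<1$ with $\varsigma\le1/p$. \citet{CSF} impose two more conditions
on the trees.

\emph{Balance:} each child receives at least a fraction $\nu$ of the splitting points of its parent.

\emph{Random splits:} given the splitting sample and the cuts above an internal node, each
coordinate is cut at that node with probability at least $\varsigma$.

Their threshold can be written as
\[
\kappa=\frac1{1+2a_0},\qquad a_0=\frac\varsigma2\,\frac{\log(1-\nu)}{\log\nu}.
\]
The function $\Phi(a)=\varsigma(1-\nu)^{1-a}+(1-\varsigma)\nu^{-a}$ is strictly increasing, and
$\Phi(0)<1<\Phi(1)$. Define $a^*$ and $\kappa^*$ by
\begin{equation}\label{eq:astar}
\Phi(a^*)=1,\qquad \kappa^*=\frac1{1+2a^*}.
\end{equation}

\begin{theo}\label{th:sharp}
We have $a^*/a_0\ge 2\nu/\log\{1/(1-\nu)\}>1.44$, and hence $\kappa^*<\kappa$.

(a) Suppose that Assumptions~\ref{as:id}--\ref{as:reg} hold, that $f$ is continuous, and that the
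trees are balanced and have random splits. Then $D_n=O(\ell^{-a})$ for every $a<a^*$. Consequently,
if $\kappa^*<\gamma<1$ and $r_n=o(L^{-3p-2}\sqrt{\ell/n})$, Theorem~\ref{th:main} holds with
$\eta_n=o(1/L)$.

(b) Let $p\ge2$, $k\ge1/(1-2\nu)$ and $\gamma<\kappa^*$. There are a distribution and a splitting
rule satisfying the hypotheses in the first sentence of (a), with uniform covariates and known
Lipschitz nuisance functions, for which $\PP\{\hat\tau(0)>\tau(0)\}\to1$. In particular, no positive
normalization makes $\hat\tau(0)-\tau(0)$ asymptotically standard normal.
\end{theo}

Normal limits therefore hold at rates approaching $n^{-a^*/(1+2a^*)}$ instead of
$n^{-a_0/(1+2a_0)}$. For $\nu=0.05$ we have $a^*\ge1.94\,a_0$. Part (b) shows that any further gain
must use a property of the splitting rule or of the model beyond those assumed here. We do not
treat the boundary case $\gamma=\kappa^*$.

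\begin{rema}
Continuity of $f$ is used only to convert fractions of observations into fractions of side
length. \citet{CSF} do not list it, but the diameter bound of \citet{WA} from which $\kappa$ is
derived is proved for uniform covariates. Theorem~\ref{th:main} does not need it.
\end{rema}

\subsection{Uniform confidence bands}

The Gaussian process can be simulated from the fitted weights, without growing more trees. Let
$\hat\eps_i=\hat A_i-\hat\tau(X_i)\hat B_i$, and let $Z_1,\dots,Z_n$ be independent standard normal
variables, independent of the data. Put
\[
\hat s^2(x)=n\sum_i\alpha_i(x)^2\hat\eps_i^2,\qquad
\hat\sigma(x)=\frac{\hat s(x)}{\sqrt n\,\hat V(x)},\qquad
\hat\G(x)=\frac{\sqrt n}{\hat s(x)}\sum_i\alpha_i(x)\hat\eps_iZ_i .
\]
For $0<\delta<1$, let $\hat z$ be the $(1-\delta)$-quantile of $\sup_x|\hat\G(x)|$ given the data.

\begin{theo}\label{th:band}
If Assumptions~\ref{as:id}--\ref{as:reg} hold and $\eta_n\sqrt L\to0$, then
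$\sup_x|\hat\sigma(x)/\sigma_n(x)-1|\to0$ in probability, and
\[
\PP\big\{|\hat\tau(x)-\tau(x)|\le\hat z\,\hat\sigma(x)\ \text{ for all }x\in\XX\big\}
\longrightarrow1-\delta .
\]
\end{theo}

In particular, the bands have asymptotically exact coverage under the conditions of
Theorem~\ref{th:sharp}(a).

\appendix
\begin{center}\huge Appendix\end{center}

\section{Proof of Proposition~\ref{pr:score}}

Work on the event that the five uniform errors are at most $\eta_C/2$. On this event all the true
and estimated functions in the scores are bounded, and $|\hat H-H|\lesssim|\hat S^C-S^C|$.

Condition on $X=x$ and $W=w$, and drop them from the notation. Put $S=S^C$ and
$\bar F(t)=\PP(T\wedge h>t)$. The function $S\hat H$ is absolutely continuous and equals one at
zero. With integrals over $[0,h]$, independence of $T$ and $C$ gives
\begin{gather*}
\E[\Delta^hy(U)\hat H(\tilde U)]=\E[y(T)(S\hat H)(T\wedge h)]=\E[y(T)]+\int\bar FQ\,(S\hat H)',\\
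\E[(1-\Delta^h)(\hat Q\hat H)(\tilde U)]=-\int\bar F\hat Q\hat HS',\qquad
\E\int_0^{\tilde U}\hat Q\hat H'=\int\bar F\hat QS\hat H'.
\end{gather*}
Hence $\E\hat Y=\E[y(T)]+\beta_w(x)$, where $\beta_w(x)=\int\bar F(Q-\hat Q)(S\hat H)'$. Since $SH=1$,
we have $(S\hat H)'=S(\hat H'-H')-\lambda^CS(\hat H-H)$. The Cauchy--Schwarz inequality now gives
$\|\beta\|_\infty=O_p\{c_n(c_n+d_n)\}$. Because $\E[y(T)\mid X,W]=m+(W-e)\tau$,
\begin{align*}
\E[\hat A\mid X]&=e(1-e)\tau+(\hat e-e)(\hat m-m)+\E[(W-\hat e)\beta_W\mid X],\\
\E[\hat B\mid X]&=e(1-e)+(\hat e-e)^2 .
\end{align*}
At the true nuisance functions these identities give $\E[\eps\mid X]=0$. They also give the bounds
on the conditional means of $\hat A-A$ and $\hat B-B$.

For the second moments, write $y$ as a difference of bounded nondecreasing functions. Each gives
a nondecreasing $Q$, so $Q(\cdot|x)$ has uniformly bounded variation. Integrating
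$\int_0^{\tilde U}Q\,d(\hat H-H)$ by parts, we obtain
\[
|\hat Y-Y|\lesssim\sup_{t\le h}|\hat H-H|+(1-\Delta^h)|\hat Q-Q|(\tilde U)+\int|\hat Q-Q| .
\]
When $\Delta^h=0$ we have $\tilde U=C<h$, and $C$ has a bounded density on $[0,h)$. Also
$\sup_t(\hat H-H)^2\le2\int|\hat H-H||\hat H'-H'|$. Thus the conditional second moments of $\hat A-A$
and $\hat B-B$ are $O_p(b_n^2+c_n^2+c_nd_n)$, uniformly in $x$. The claims for the squares follow by
boundedness. \qed

\section{Proof of Lemma~\ref{le:plug}}

Consider $N\le n$ i.i.d.\ pairs $(X_i,\zeta_i)$ with $|\zeta|\lesssim1$ and
$\E[\zeta^2\mid X]\le\varrho$. With probability at least $1-n^{-3}$, all boxes $R$ satisfy
\begin{equation}\label{eq:bern}
\Big|\sum_{i\le N}\zeta_i1_R(X_i)-N\,\E[\zeta1_R(X)]\Big|\lesssim\sqrt{N\varrho P(R)L}+L .
\end{equation}
For boxes with corners on the grid of mesh $1/n$, this follows from Bernstein's inequality and a
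union bound. Any other box differs from a grid box inside it by a subset of $2p$ grid slabs. Each
slab has probability $O(1/n)$, and by Bernstein's inequality each contains $O(L)$ points.

Call a splitting sample \emph{good} if it satisfies \eqref{eq:bern} with $\zeta=1$ and $N=\ell/2$. For
a good sample and a constant $C_1$, the following hold.
\begin{itemize}
\item[(G1)] Every leaf $R$ has $P(R)\le C_1L/\ell$.
\item[(G2)] Uniformly over boxes $R$ containing at least $\nu L^2$ splitting points, their number is
$\{1+o(1)\}\ell P(R)/2$.
\end{itemize}
By Markov's inequality, the $\PP_*$-fraction of splitting samples that are not good is
$O_p(n^{-3})$.

Now let $\zeta$ be as in the lemma. Apply \eqref{eq:bern} within each fold, conditionally on the
other folds, and use Proposition~\ref{pr:score}. Summing over the folds gives
\[
\Xi:=\sup_{P(R)\le C_1L/\ell}\Big|\sum_{i=1}^n\zeta_i1_R(X_i)\Big|
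=O_p\Big(\frac{nLr_n}{\ell}+L\sqrt{\frac{nr_n}\ell}+L\Big)
=O_p\Big(\frac{nLr_n}{\ell}+L\Big).
\]
Fix $J$ and the seed, and average over $I$. By symmetry, all $i\notin J$ with $X_i\in\Node(x)$
receive the same mean weight. This weight is at most $\PP_*(i\in I\mid J)\le\ell/n$. The leaf contains
at most $k$ points of $J$. Therefore, for all $x$,
\[
\Big|\sum_i\alpha_i(x)\zeta_i\Big|\le\frac\ell n\Big(\Xi+k\max_i|\zeta_i|\Big)+O_p(n^{-3}),
\]
which proves the lemma. \qed

\section{Proofs of Proposition~\ref{pr:couple} and Corollary~\ref{co:box}}

\begin{proof}[Proof of Proposition~\ref{pr:couple}]
The notation is local to this proof. Put $\|v\|_\UU=\max_{u\in\UU}|u\cdot v|$ and $q=2+\log\#\UU$.
By Kantorovich--Rubinstein duality, it suffices to bound $|\E g(S)-\E g(G)|$ for all $g$ with
$|g(v)-g(v')|\le\|v-v'\|_\UU$. Such a function satisfies $|\nabla g\cdot v|\le\|v\|_\UU$ for all $v$,
almost everywhere.

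Let $\Sigma=\E\xi\xi^\top$, so that $\tr\Sigma\le1$, and let $\xi'\sim N(0,\Sigma)$. Put
$M=\lceil\log_2n\rceil$. For $0\le m<M$, let $\Pi_m$ be the spectral projection of $\Sigma$ for the
eigenvalues in $(2^{-m-1},2^{-m}]$. Let $\Pi_M$ be the projection for those in $[0,2^{-M}]$.

\emph{Step 1: Lindeberg replacement.}
Adding an independent $N(0,16qI)$ vector to $S$ and to $G$ changes each expectation by at most
$4\sqrt q\sqrt{2\log(2\,\#\UU)}=O(q)$. After doing so, replace the summands by Gaussian ones, one at
a time. For $0\le j<n$, let $\Omega=(j\Sigma+16qI)^{-1/2}$ and $Z\sim N(0,I)$. It suffices to show
that, for each fixed $a\in\mathbb R^d$,
\begin{equation}\label{eq:step}
\big|\E g(a+\xi+\Omega^{-1}Z)-\E g(a+\xi'+\Omega^{-1}Z)\big|
\le\frac{12\,\mathrm e\,q\sqrt{M+1}}{j+1}.
\end{equation}
Indeed, summing \eqref{eq:step} over $j$ gives the proposition.

\emph{Step 2: a path ordered by eigenvalues.}
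Let $\zeta$ be $\xi$ or $\xi'$. We move from $0$ to $\zeta$ by adding $\Pi_0\zeta$, then $\Pi_1\zeta$,
and so on. For $0\le s\le1$, put
\[
w_{m,s}=\Omega(\Pi_0+\dots+\Pi_{m-1}+s\Pi_m)\zeta,\qquad \mathcal E(w)=\exp(w\cdot Z-|w|^2/2).
\]
The function $v\mapsto\E g(a+v+\Omega^{-1}Z)$ is smooth. By the Gaussian shift formula, its gradient
is $\E[\nabla g(a+\Omega^{-1}Z)\,\mathcal E(\Omega v)]$. Integrating along the path gives
\begin{gather*}
\E g(a+\zeta+\Omega^{-1}Z)-\E g(a+\Omega^{-1}Z)=\E[\nabla g(a+\Omega^{-1}Z)\cdot V_\zeta],\\
V_\zeta=\sum_{m=0}^M\int_0^1\E_\zeta[\Pi_m\zeta\ \mathcal E(w_{m,s})]\,ds,
\end{gather*}
where $\E_\zeta$ integrates over $\zeta$ only. So the left side of \eqref{eq:step} is at most
$\E\|V_\xi-V_{\xi'}\|_\UU$.

\emph{Step 3: Hermite expansion.}
Fix $m$, $s$ and $u\in\UU$. Write $w=w_{m,s}$, $b=u\cdot\Pi_m\zeta$ and $\theta=2/(j2^{-m}+16q)$. We
have
\begin{equation}\label{eq:four}
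\|\E ww^\top\|_{\rm op}\le\frac1{j+1},\qquad |w|^2\le\theta|\zeta|^2,\qquad
2^{-m}\theta\le\frac2{j+1},\qquad\theta\le\frac1{8q}.
\end{equation}
The first bound holds because $\lambda/(j\lambda+16q)\le1/(j+1)$ for $0\le\lambda\le1$. For $m<M$,
the second holds because $w$ involves only eigenvalues above $2^{-m-1}$. For $m=M$ it holds because
$j2^{-M}\le1$. The last two are immediate. Moreover, for $k\ge2$,
\begin{equation}\label{eq:mom}
\E[b^2|\zeta|^{2k-2}]\le2^kk!\;2^{-m}|\Pi_mu|^2 .
\end{equation}
For $\zeta=\xi$, this follows from $|\xi|\le1$ and $\E b^2\le2^{-m}|\Pi_mu|^2$. For $\zeta=\xi'$, use
H\"older's inequality together with $\E b^{2k}=(2k-1)!!\,(\E b^2)^k$,
$\E|\xi'|^{2k}\le(2k-1)!!\,(\tr\Sigma)^k$ and $(2k-1)!!\le2^kk!$.

The $L^2$ norm of $\mathcal E(w)$ as a function of $Z$ is $\exp(|w|^2/2)\le\exp(|\zeta|^2/32)$. Hence
$F=\E_\zeta[b\,\mathcal E(w)]$ converges as an $L^2$-valued integral. Let $F_k$ be its projection on
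the Hermite polynomials of degree $k$. The degree-$k$ parts of $\mathcal E(w)$ and $\mathcal E(w')$
have inner product $(w\cdot w')^k/k!$, so
\[
\|F_k\|_2^2=\frac1{k!}\sum_{i_1,\dots,i_{k-1}}\big|\E[b\,w_{i_1}\cdots w_{i_{k-1}}\,w]\big|^2
\le\frac1{k!}\,\|\E ww^\top\|_{\rm op}\;\E[b^2|w|^{2k-2}].
\]
Here we used $|\E[\phi w]|^2\le\|\E ww^\top\|_{\rm op}\E\phi^2$, valid for any scalar variable $\phi$.
By \eqref{eq:four} and \eqref{eq:mom}, for $k\ge2$,
\[
\|F_k\|_2^2\le\frac{2^k\theta^{k-1}2^{-m}|\Pi_mu|^2}{j+1}
\le\frac{8|\Pi_mu|^2}{(j+1)^2}\,(4q)^{-(k-2)} .
\]
Gaussian hypercontractivity gives $\|F_k\|_q\le q^{k/2}\|F_k\|_2$ \citep[Chapter 5]{Janson}. Thus
\[
\sum_{k\ge2}\|F_k\|_q\le\frac{\sqrt8\,q|\Pi_mu|}{j+1}\sum_{k\ge2}2^{-(k-2)}\le\frac{6q|\Pi_mu|}{j+1}.
\]

\emph{Step 4: conclusion.}
The terms $F_0=\E b$ and $F_1=\E[bw]\cdot Z$ depend only on the first two moments of $\zeta$. They
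therefore cancel in $V_\xi-V_{\xi'}$. Since $\sum_m|\Pi_mu|\le\sqrt{M+1}$,
\[
\|u\cdot(V_\xi-V_{\xi'})\|_q\le\frac{12q\sqrt{M+1}}{j+1}.
\]
Taking the maximum over $u$ costs a factor $(\#\UU)^{1/q}\le\mathrm e$. This proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:box}]
Choose $M$ with $n^2\le2^M<2n^2$. Let $\mathcal D$ be the family of products of half-open dyadic
intervals whose lengths lie in $\{1,1/2,\dots,2^{-M}\}$. A point lies in at most $(M+1)^p$ members of
$\mathcal D$. So the centered version $\xi$ of the vector $(\eps1_D(X))_{D\in\mathcal D}$ satisfies
$|\xi|\lesssim L^{p/2}$.

Each half-open box with corners on the grid of mesh $2^{-M}$ is a disjoint union of at most
$(2M)^p$ members of $\mathcal D$. The centered sum over that box is therefore $u\cdot\sum_i\xi_i$ for
a zero--one vector $u$ with $|u|\lesssim L^{p/2}$. There are $O(n^{4p})$ such boxes. After rescaling,
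Proposition~\ref{pr:couple} couples these sums with expected maximal error $O(L^p\cdot L\cdot L^{3/2})$.
The Gaussian vector has the law of $(\sqrt n\,\WW(D))_{D\in\mathcal D}$. By sampling from conditional
distributions, we extend the coupling to the data and to the whole of $\WW$.

It remains to round a general box to the grid. This changes the centered sum by $O_p(L)$ uniformly,
because with high probability every grid slab contains $O(L)$ points. It changes $\sqrt n\,\WW$ by
$O_p(\sqrt{nL2^{-M}})=o_p(1)$ uniformly. The latter is Dudley's entropy bound, since the variance of
an increment of $\WW$ is at most a constant times the distance between the corners.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

Write $t_n=\ell/n$. Any forest average is a U-statistic of order $\ell$, whose kernel is the tree
quantity averaged over the seed and over the orderings of the subsample. We need three lemmas.
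A bound of the type in part (iii) of the first appears in \citet{RS}. Our proof uses halving, in
the spirit of \citet{BKZ}.

\begin{lemm}\label{le:U}
Let $\Us$ be the U-statistic of a symmetric kernel $g$ of order $\ell$ with $|g|\le1$. Put
$g_j=\E[g\mid O_1,\dots,O_j]-\E g$. For $q\ge2$ and $z>0$:

(i) if $g\ge0$, then $\PP(\Us>2\E g+2zt_n)\le\exp(-z)$;

(ii) $\|\Us-\E g\|_q\le\sqrt{8qt_n}$;

(iii) $\|\Us-\E g-t_n\sum_ig_1(O_i)\|_q\le12\,q\,t_n\lceil\log_2\ell\rceil$.
\end{lemm}

\begin{proof}
The statistic $\Us$ is an average, over permutations of the data, of means of
$N=\lfloor n/\ell\rfloor\ge1/(2t_n)$ independent copies of $g$ \citep{Hoeffding}. If $g\ge0$, Jensen's
inequality gives $\E\exp(N\Us)\le(1+2\E g)^N$, which proves (i). Martingale differences satisfy
$\|\sum_rY_r\|_q^2\le(q-1)\sum_r\|Y_r\|_q^2$ \citep{Rio09}, which proves (ii).

For (iii), let $\Us_j$ be the U-statistic of $g_j$, and let $j=a+b\le\ell$. The function
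$\Gamma(o,o')=g_j(o,o')-g_a(o)-g_b(o')$ is bounded by $6$ and has mean zero given either block of
arguments. Now let $N=\lfloor n/j\rfloor$. Take disjoint blocks of data $o_1,\dots,o_N$ of size $a$ and
$o'_1,\dots,o'_N$ of size $b$. Then $\Us_j-\Us_a-\Us_b$ is the permutation average of
$N^{-2}\sum_{r,s}\Gamma(o_r,o'_s)$. Applying the martingale inequality in $r$ and then in $s$ gives
\[
\|\Us_j-\Us_a-\Us_b\|_q\le6q/N\le12qj/n .
\]
Start from $j=\ell$ and halve until all sizes equal one. There are $\lceil\log_2\ell\rceil$ rounds, and
the sizes in each round sum to at most $\ell$. Finally, $\ell\,\Us_1=t_n\sum_ig_1(O_i)$.
\end{proof}

The second lemma is a version of the variance bound of \citet{LJ} and \citet{WA}.

\begin{lemm}\label{le:K}
We have $L^{1-p}\lesssim V_n(x)\le1$ and $\ell L^{2-3p}\lesssim s_n^2(x)\lesssim\ell$. Moreover,
$\E[\pi(\Node(x))\mid\text{seed}\,]\gtrsim L^{1-p}$.
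\end{lemm}

\begin{proof}
The upper bounds follow from $K_x\le\ell/2$ and $\E K_x(X)=\E\pi(\Node(x))\le1$. For $z\le1/2$, the set
$\mathcal H(z)=\{u\in\XX:\prod_j|u_j-x_j|\le z\}$ has volume $O(z\log^{p-1}(1/z))$. It contains every
box of volume at most $z$ that contains $x$.

For a small constant $c>0$, with probability at least $3/4$ no splitting point lies in
$\mathcal H(cL^{1-p}/\ell)$. The leaf contains a splitting point, so on this event its volume exceeds
$cL^{1-p}/\ell$, and $\pi(\Node(x))\gtrsim L^{1-p}$. This proves the last claim. It also gives the
lower bound on $V_n$, since $\E[B\mid X]=e(1-e)\gtrsim1$.

If the splitting sample is also good, (G1) places the leaf in $\mathcal H=\mathcal H(C_2L/\ell)$, where
$C_2=C_1/\inf f$. We have $P(\mathcal H)\lesssim L^p/\ell$. By the Cauchy--Schwarz inequality,
\[
L^{2-2p}\lesssim\{\E[K_x(X)1_{\mathcal H}(X)]\}^2\lesssim\E[K_x(X)^2]\,L^p/\ell .
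\]
Assumption~\ref{as:reg} now gives the lower bound on $s_n^2$.
\end{proof}

The third lemma reduces $\XX$ to a finite net, although the forest need not be continuous in $x$.

\begin{lemm}\label{le:net}
There is a deterministic map $x\mapsto\bar x$ from $\XX$ onto a set of $O(n^{3p})$ points such that
\[
\sup_x\PP\{\Node(x)\ne\Node(\bar x)\}\le p/n^2,\qquad
\sup_x\PP_*\{\Node(x)\ne\Node(\bar x)\}=O_p(Lt_n).
\]
\end{lemm}

\begin{proof}
A tree has fewer than $n$ cuts. So the expected counting measure of its thresholds on $[0,1]$,
pooled over coordinates, has mass at most $n$. Using the quantiles of this measure, partition
$[0,1]$ into $O(n^3)$ singletons and open intervals, with each interval of mass at most $n^{-2}$.
Choose one point $\bar x$ in each product of $p$ pieces.

If a tree separates $x$ from $\bar x$, it has a threshold in one of the at most $p$ open intervals of
their common product. This gives the first bound. For the second, apply Lemma~\ref{le:U}(i) with
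$z=4L$ to the indicator that a tree has a threshold in a given interval, and take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bounds on $\sigma_n$ follow from Lemma~\ref{le:K}. All bounds below are uniform in $x$.
Lemma~\ref{le:net} implies
\begin{equation}\label{eq:osc}
\sum_i|\alpha_i(x)-\alpha_i(\bar x)|=O_p(Lt_n),\qquad \sup_u|K_x(u)-K_{\bar x}(u)|\lesssim1/n .
\end{equation}
Thus $V_n$ and $s_n$ change by $O(1/n)$ between $x$ and $\bar x$. We also use that a maximum of
polynomially many variables is $O_p$ of the largest of their norms $\|\cdot\|_q$ with $q=L$.

Decompose $\sum_i\alpha_i(x)\{\hat A_i-\tau(x)\hat B_i\}$ as
\begin{equation}\label{eq:dec}
\sum_i\alpha_i(x)\eps_i+\sum_i\alpha_i(x)B_i\{\tau(X_i)-\tau(x)\}
+\sum_i\alpha_i(x)\{\hat A_i-A_i-\tau(x)(\hat B_i-B_i)\}.
\end{equation}
The third sum is $O_p\{L(r_n+t_n)\}$ by Lemma~\ref{le:plug}. The second is bounded by a constant times
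$\E_*\diam\Node(x)$. This is $O_p(D_n+Lt_n)$, by Lemma~\ref{le:U}(i) on the net and
Lemma~\ref{le:net} off it.

The first sum is a U-statistic with a bounded kernel. Given the splitting sample, the seed and the
covariates in $I$, the variables $\eps_i$ with $i\in I$ are independent and centered. So the kernel has
mean zero, and $O_1$ contributes to $g_1$ only through its own term when it falls in $I$. Given the
tree, let $N$ be binomial with parameters $\ell/2-1$ and $P(\Node(x))$. Then $(1+N)^{-1}$ has conditional
mean $2\chi(\Node(x))/\ell$, and
\[
g_1(O_1)=\frac{\eps_1}2\,\E\left[\frac{1\{X_1\in\Node(x)\}}{1+N}\,\Big|\,X_1\right]
=\frac{\eps_1K_x(X_1)}{\ell}.
\]
Lemma~\ref{le:U}(iii) and \eqref{eq:osc} give
$\sum_i\alpha_i(x)\eps_i=n^{-1}\sum_iK_x(X_i)\eps_i+O_p(L^2t_n)$.

Take $\WW$ from Corollary~\ref{co:box} and define
\[
\G_n(x)=s_n(x)^{-1}\int\chi(R)\WW(R)\,\mu_x(dR).
\]
The measure $\mu_x$ is deterministic, so $\G_n$ is Gaussian with the stated covariance. By
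\eqref{eq:K} and Corollary~\ref{co:box},
\[
\frac1n\sum_iK_x(X_i)\eps_i=\frac1n\int\chi(R)\sum_i\eps_i1_R(X_i)\,\mu_x(dR)
=\frac{s_n(x)}{\sqrt n}\,\G_n(x)+O_p(L^{p+5/2}t_n).
\]
Multiply \eqref{eq:dec} by $\sqrt n/s_n(x)\lesssim L^{3p/2-1}t_n^{-1/2}$. Since $(5p+3)/2\le3p+1$, the
result is $\G_n(x)+O_p(\eta_n)$.

For the denominator, $\sum_i\alpha_i(x)B_i$ has mean $V_n(x)$. Lemmas~\ref{le:plug}, \ref{le:U}(ii) and
\ref{le:K}, together with \eqref{eq:osc}, give
\begin{equation}\label{eq:den}
\hat V(x)/V_n(x)=1+O_p\{L^p(\sqrt{t_n}+r_n)\}.
\end{equation}
The maximum of $|\G_n|$ on the net is $O_p(\sqrt L)$. The laws $\mu_x$ and $\mu_{\bar x}$ are within
$p/n^2$ in total variation, and $\sup_R|\WW(R)|=O_p(1)$. Hence
\begin{equation}\label{eq:Gosc}
\G_n(x)-\G_n(\bar x)=O_p(\sqrt L/n),\qquad \sup_x|\G_n(x)|=O_p(\sqrt L).
\end{equation}
We conclude that
\[
\frac{\hat\tau(x)-\tau(x)}{\sigma_n(x)}=\frac{V_n(x)}{\hat V(x)}\,\{\G_n(x)+O_p(\eta_n)\}
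=\G_n(x)+O_p(\eta_n).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}

For $a\ge0$ we have $\Phi(a)\le\nu^{-a}(1-\varsigma\nu)$, so $a^*\ge\varsigma\nu/\log(1/\nu)$. This gives
the bound on $a^*/a_0$. The bound exceeds $1.44$ because $\log\{1/(1-\nu)\}\le2\nu\log2$.

\begin{proof}[Proof of (a)]
Fix $0<a<a^*$, and choose $\vartheta>0$ with $(1+\vartheta)\Phi(a)\le1$. Fix $x$, a coordinate $j$ and a
good splitting sample. Follow the nodes containing $x$, and stop at the first one whose number $N$ of
splitting points is below $L^2$. Each cut retains a fraction $t\in[\nu,1-\nu]$ of the points.

By (G2), such a cut retains a fraction $\{1+o(1)\}t$ of the probability of the node. Since $f$ is
bounded above and below, each cut in coordinate $j$ multiplies side $j$ by at most a constant smaller
than one. By uniform continuity, after at most $d_0$ such cuts, $f$ varies by a factor of at most
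$1+\vartheta/2$ along each segment of the node parallel to axis $j$. Here $d_0$ depends only on $f$,
$\nu$ and $\vartheta$. From then on, a cut in coordinate $j$ retains at most a fraction
$(1+\vartheta)t$ of side $j$.

Let $\Psi$ be the running product of $(1+\vartheta)t$ over the cuts in coordinate $j$. By the previous
paragraph, side $j$ of the leaf is at most $\nu^{-d_0}$ times the final value of $\Psi$. A cut in
coordinate $j$ multiplies $\Psi N^{-a}$ by at most $(1+\vartheta)(1-\nu)^{1-a}$. Any other cut multiplies
it by at most $\nu^{-a}$. The first kind has probability at least $\varsigma$, and
$(1-\nu)^{1-a}\le\nu^{-a}$. The mean factor is therefore at most $(1+\vartheta)\Phi(a)\le1$.

Thus $\Psi N^{-a}$ is a supermartingale, and at the stopping time
$\E\Psi\le L^{2a}(\ell/2)^{-a}$. Sum over $j$ and add the probability $n^{-3}$ that the sample is not
good. As $a<a^*$ was arbitrary, the logarithm can be absorbed, and $D_n=O(\ell^{-a})$. Finally,
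$\gamma>\kappa^*$ is equivalent to $\gamma a^*>(1-\gamma)/2$, so $\sqrt{n/\ell}\,D_n$ then decays
polynomially.
\end{proof}

\begin{proof}[Proof of (b)]
Let $X$ be uniform, $e=1/2$, $C=2h$ and $y(t)=1\{t\ge h\}$. Let $T(w)\in\{h/2,h\}$ with
$\PP\{T(w)=h\mid X=u\}=1/2+wu_1/4$. Use the true nuisance functions. Then $B=1/4$ and
$\tau(u)=u_1/4$, and the assumptions on the distribution hold.

At a node with $N>k$ points, choose coordinate $1$ with probability $\varsigma$, and each other
coordinate with probability $(1-\varsigma)/(p-1)\ge\varsigma$. Put $N'=N-\lceil\nu N\rceil$ for
coordinate $1$, and $N'=\lceil\nu N\rceil$ otherwise. Cut at the $(N'+1)$th order statistic, so that the
lower child has $N'$ points. The rule is balanced because $N>1/(1-2\nu)$.

The origin always lies in the lower child. Condition on the coordinates chosen along its path. The
counts are then deterministic. After each cut, the points of the lower child are independent and
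uniform in it. So the retained fractions of side length are independent Beta$(N'+1,N-N')$ variables,
with means $(N'+1)/(N+1)\ge N'/N$.

Let $\Psi$ be the running product of $N'/N$ over the cuts in coordinate $1$, and let $\rho$ be the first
side of $\Node(0)$. Both $\rho$ and $\pi(\Node(0))$ are increasing functions of the independent
fractions, so they are nonnegatively correlated given the seed, by Harris's inequality. With
Lemma~\ref{le:K}, this gives
\[
\E\sum_i\alpha_i(0)A_i=\frac1{32}\,\E[\pi(\Node(0))\,\rho]\gtrsim L^{1-p}\,\E\Psi_{\rm leaf}.
\]

Since $\gamma<\kappa^*$, there is $a>a^*$ with $\gamma a<(1-\gamma)/2$. The mean factor by which a cut
multiplies $\Psi N^{-a}$ tends to $\Phi(a)>1$ as $N\to\infty$. So there is a constant $N_0>k$ such that
$\Psi N^{-a}$ is a submartingale until $N<N_0$. At that time $\E\Psi\ge(\ell/2)^{-a}$, because $N\ge1$.
The remaining cuts multiply $\Psi$ by at least $1/N_0$.

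The mean of $\sum_i\alpha_i(0)A_i$ is thus at least of order $L^{1-p}\ell^{-a}$, which dominates
$\sqrt{t_n}$. Its standard deviation is $O(\sqrt{t_n})$ by Lemma~\ref{le:U}(ii). Hence
$\hat\tau(0)>0=\tau(0)$ with probability tending to one.
\end{proof}

\section{Proof of Theorem~\ref{th:band}}

The hypothesis implies $r_n\lesssim t_n^{1/2}$. Theorem~\ref{th:main} and \eqref{eq:Gosc} give
$\|\hat\tau-\tau\|_\infty=\widetilde O_p(t_n^{1/2})$. We first work uniformly on the net of
Lemma~\ref{le:net}.

Given $O_i$, the variable $2\alpha_i(x)/t_n$ is a U-statistic of order $\ell-1$ in the other
observations. Its kernel lies in $[0,1]$, and its mean is $2K_x(X_i)/\ell$. Lemma~\ref{le:U}(ii) gives
$\max_i|\alpha_i(x)-K_x(X_i)/n|=\widetilde O_p(t_n^{3/2})$. We have $\sum_i\alpha_i(x)\le1$, and
$n^{-1}\sum_iK_x(X_i)=O_p(1)$ by Bernstein's inequality. Therefore
\[
\sum_i\{\alpha_i(x)-K_x(X_i)/n\}^2=\widetilde O_p(t_n^{3/2}).
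\]
Next, $\alpha_i(x)\le t_n$, and with probability tending to one,
$(\hat\eps_i-\eps_i)^2\lesssim(\hat A_i-A_i)^2+(\hat B_i-B_i)^2+\|\hat\tau-\tau\|_\infty^2$. So
Lemma~\ref{le:plug} gives
\[
\sum_i\alpha_i(x)^2(\hat\eps_i-\eps_i)^2=\widetilde O_p(t_n^{3/2}).
\]
Define vectors in $\mathbb R^n$ by
\[
\hat v_i(x)=\frac{\sqrt n\,\alpha_i(x)\hat\eps_i}{s_n(x)},\qquad
v_i(x)=\frac{K_x(X_i)\eps_i}{\sqrt n\,s_n(x)} .
\]
The last two bounds and Lemma~\ref{le:K} give $|\hat v(x)-v(x)|=\widetilde O_p(t_n^{1/4})$.

The summands of $v(x)\cdot v(x')$ are independent and bounded by $t_n$ times a power of $L$. Their
absolute means sum to at most one. By Bernstein's inequality, $v(x)\cdot v(x')$ is within
$\widetilde O_p(t_n^{1/2})$ of the covariance of $\G_n$. It follows that
$\hat s(x)/s_n(x)=|\hat v(x)|=1+\widetilde O_p(t_n^{1/4})$. It also follows that the conditional
covariance of $\hat\G$ is within $\widetilde O_p(t_n^{1/4})$ of that of $\G_n$, entrywise on the net.

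Off the net, use \eqref{eq:osc}, $\max_i|\hat\eps_i|=O_p(1)$ and $\max_i|Z_i|=O_p(\sqrt L)$. They show that
$\hat s(x)/\hat s(\bar x)-1$ and $\hat\G(x)-\hat\G(\bar x)$ are $\widetilde O_p(t_n^{1/2})$, uniformly in
$x$. With \eqref{eq:den}, this gives $\sup_x|\hat\sigma(x)/\sigma_n(x)-1|=\widetilde O_p(t_n^{1/4})$.
Theorem~\ref{th:main} and \eqref{eq:Gosc} then yield
\begin{align*}
\sup_x|\hat\tau(x)-\tau(x)|/\hat\sigma(x)&=\max_x|\G_n(\bar x)|+o_p(L^{-1/2}),\\
\sup_x|\hat\G(x)|&=\max_x|\hat\G(\bar x)|+o_p(L^{-1/2}).
\end{align*}

We use two facts about centered Gaussian vectors with unit variances in dimension $d\ge2$
\citep[Theorems 2 and 3]{CCK}. If two covariance matrices differ entrywise by at most $z$, the laws of
the maxima are within $O[z^{1/3}\{1\vee\log(d/z)\}^{2/3}]$ in Kolmogorov distance. Also, the maximum falls
in any interval of length $z$ with probability $O(z\sqrt{\log d})$.

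Apply these facts to the net, with both signs, so that $\log d\lesssim L$. The law of
$\sup_x|\hat\tau(x)-\tau(x)|/\hat\sigma(x)$ is then within $o(1)$, in Kolmogorov distance, of the
continuous law of $\max_x|\G_n(\bar x)|$. The conditional law of $\sup_x|\hat\G(x)|$ is within $o_p(1)$
of the same law. Hence, with probability tending to one, $\hat z$ lies between deterministic quantiles
of that law at levels $1-\delta\pm o(1)$. The coverage statement follows. \qed

\end{document}
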